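# Optimal convergence rates in signal recovery with non-regular noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall (1990) showed that Fourier-domain processing restores a blurred signal at the optimal pointwise rate when the noise is Gaussian, and that under motion blur this rate stops improving at smoothness index 4. We find the optimal rates in his model when the noise has a known density on a bounded interval that behaves at both ends like the $(p-1)$th power of the distance to the end. The noise level is assumed bounded away from zero. We treat motion blur for $0<p<2$, and out-of-focus blur in any dimension for $1\le p<2$. Uniform noise has $p=1$. Under motion blur the critical index moves to $\{3+(17+16/p)^{1/2}\}/2$, and the rate continues to improve beyond it. Upper and lower bounds agree up to constants, including a logarithmic factor at the critical index. We also show that, among centred noise laws with finite positive variance, linear processing is rate-optimal exactly for those with finite Fisher information.

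## 1. Introduction and results

**1.1. Introduction and summary.** A signal on a pixel grid of mesh $1/n$ is blurred by a known convolution and recorded with independent noise. Hall (1990) determined how accurately its value at a pixel can be recovered, and showed that partial Fourier inversion attains that accuracy. His upper bounds use only the variance of the noise, but his lower bounds assume it to be Gaussian. This leaves out, for example, the uniform law, which is the usual model for quantisation error.

We show that for such noise the answer has a different form. Consider motion blur, a fixed noise level, and images whose Fourier transforms decay with exponent $a>1$. Hall's optimal mean squared error is of order $n^{-2(a-1)/(2a+1)}$ for $a<4$, and of order $n^{-2/3}$ for every $a>4$. For uniform noise we prove that the optimal order is
$$
n^{-2(a-1)/(a+1)}\quad (a<a_1),\qquad n^{-4(a+1)/(3a+4)}\quad(a>a_1),\qquad a_1=\frac{3+\sqrt{33}}2=4.37\ldots .
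$$
Thus additional smoothness always helps.

The reason is an interaction between two scales. Frequencies near the zeros of the blur can be recovered only by pooling data over a long stretch of the record. With non-regular noise, the information in each pixel of that stretch depends on how well the blurred signal is already known there. That in turn depends on how much fine detail the image class allows over a stretch of the given length.

Sections 1.2–1.4 describe the model and the estimator. Section 1.5 states the results, Section 1.6 discusses earlier work, and Section 2 contains the proofs.

**1.2. Image models.** For a real function $u$ on $\mathbf Z^d$ write $\hat u(\theta)=\sum_j u(j)e^{\mathrm i j\cdot\theta}$. We denote the transform of the image $t$ by $\tau$ and use Hall's classes
$$
\mathscr C=\mathscr C(a,A)=\{t:\ |\tau(\theta)|\le An^d(1+n\|\theta\|)^{-a}\text{ on }(-\pi,\pi)^d\},\qquad a>d,\ A>0 .
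$$

**1.3. Image degradation models.** The blurred image is $b=Ht$. As in Hall's paper there are two cases.

(i) *Out-of-focus blur.* Here $\hat b=\chi\tau$, where $\nu\ge1$ is an integer, $n(1-\rho)\to c>0$ and
$$
\chi(\theta)=\prod_{l=1}^d\{1+2\rho(1-\rho)^{-2}(1-\cos\theta_l)\}^{-\nu}.
$$

(ii) *Motion blur.* Here $d=1$ and $b(j)=M^{-1}\sum_{i=0}^{M-1}t(j+i)$, where $M/n\to c>0$. Centring the window would only relabel the data.

We observe
$$
X(j)=b(j)+\eta\varepsilon_j,\qquad j\in\mathbf Z^d .
$$
The $\varepsilon_j$ are independent with a fixed, known law $F$ that has mean zero and finite positive variance. The known level $\eta$ may vary with $n$, and we assume throughout that $\inf_n\eta>0$.

For $0<p<2$, say that $F\in\mathscr F_p$ if $F$ has density
$$
f(x)=(1-x^2)^{p-1}f_0(x),\qquad |x|<1,
$$
where $f_0$ is positive and twice continuously differentiable on $[-1,1]$. The uniform law belongs to $\mathscr F_1$ and the arcsine law to $\mathscr F_{1/2}$. Say that $F\in\mathscr F_2$ if $F$ has finite Fisher information, that is, an absolutely continuous density with $\int f'^2/f<\infty$.

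The model is translation invariant, so we work at pixel $0$ and put
$$
R_n=\inf_{\tilde t}\sup_{t\in\mathscr C}E\{\tilde t(0)-t(0)\}^2 .
$$
Let $R_n^{\rm lin}$ be the same quantity for estimators of the form $\text{const.}+\sum\kappa(j)X(j)$ with $\kappa\in\ell^2$. These include Hall's partial Fourier inversion estimators.

**1.4. Correcting the data before inversion.** Let $\bar b(j)$ be a pilot estimate of $b(j)$ that does not use $X(j)$. We replace $X(j)$ by
$$
Y(j)=\bar b(j)+\eta S\big(\{X(j)-\bar b(j)\}/\eta\big).\tag{1.1}
$$
The function $S$ is chosen so that $Y(j)$ is nearly unbiased, and has small variance when the pilot is accurate. For uniform noise, $S$ may be rounding to the nearest even integer. Then $ES(\varepsilon+u)=u$ for all $u$, and $ES(\varepsilon+u)^2=2|u|$ for $|u|\le2$.

The final estimator is a linear filter applied to $Y$. The pilots are obtained by iterating (1.1) and linear filtering on disjoint sets of pixels.

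**1.5. Results.** Put $\xi=\xi_p=\eta^2n^{-2d/p}$. In case (i) define
$$
s_p(\xi)=\xi^{(a-d)/(a-d+2\nu d+d/p)} .
$$
In case (ii) define $a_p=\{3+(17+16/p)^{1/2}\}/2$ and
$$
s_p(\xi)=\begin{cases}
\xi^{(a-1)/(a+1/p)}&\text{if }1<a<a_p,\\
\xi^{4/(a+2)}|\log\xi|^{(a+4)/(a+2)}&\text{if }a=a_p,\\
\xi^{(2a+2)/(3a+2+2/p)}&\text{if }a>a_p .
\end{cases}
$$

We give the upper bounds first.

**Theorem 1.** *Let $F\in\mathscr F_p$, $\inf_n\eta>0$ and $\xi\to0$ as $n\to\infty$. Assume either*

*(i) out-of-focus blur, with $d\ge1$, $a>d$ and $1\le p\le2$; or*

*(ii) motion blur, with $a>1$ and $0<p\le2$.*

*Then an estimator $\hat t(0)=\sum\kappa(j)Y(j)$, with $Y$ of the form (1.1), satisfies*
$$
\sup_{t\in\mathscr C}E\{\hat t(0)-t(0)\}^2=O\{s_p(\xi)\}.
$$

No estimator converges faster.

**Theorem 2.** *Under the conditions of either part of Theorem 1, $\liminf_{n\to\infty}R_n/s_p(\xi)>0$.*

The last theorem identifies the noise laws for which Hall's optimality statement holds.

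**Theorem 3.** *Consider either blur, with $a>d$. Let $F$ be any law with mean zero and finite positive variance, and suppose that $\inf_n\eta>0$ and $\xi_2\to0$. Then $R_n^{\rm lin}\asymp s_2(\xi_2)$. If $F$ has finite Fisher information, then $R_n\asymp R_n^{\rm lin}$. Otherwise $R_n/R_n^{\rm lin}\to0$.*

**Remarks.** (a) For $p=2$ we have $a_2=4$, and $s_2$ is Hall's rate. (For $a<4$ his displayed exponent $(2a-1)/(2a+1)$ is a misprint for the value $2(a-1)/(2a+1)$ obtained in his proof.) For fixed $\eta$ and $p<2$, the rate $s_p(\xi_p)$ is smaller than $s_2(\xi_2)$ by a power of $n$.

(b) The exponent $(2a+2)/(3a+2+2/p)$ is constant in $a$ when $p=2$. For every $p<2$ it increases strictly, with limit $2/3$.

(c) Under motion blur, the corrected data have a different variance for each frequency band of the estimator. This is why the critical index moves. At $a=a_p$, the number of bands that contribute equally to the risk is of order $|\log\xi|$, and each has its own noise level.

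(d) Comparing two images, as Hall does, cannot prove Theorem 2(ii). Take uniform noise. Two images are asymptotically distinguishable unless their difference $t$ satisfies $\sum|Ht|=O(\eta)$. Telescoping as in (2.9) below, with $K=\infty$, then gives $|t(0)|=O(\lambda^{1-a}+\lambda^2\eta/n)$ for $1\le\lambda\le n$. Hence $t(0)^2=O(\xi^{(a-1)/(a+1)})$, which is $o\{s_1(\xi)\}$ when $a\ge a_1$.

(e) Hall places no lower bound on $\eta$, but some restriction is needed even for Gaussian noise. In case (i), complete inversion has risk $O(\eta^2n^{4\nu d})$, which is $o\{s_2(\xi_2)\}$ when $\eta$ is exponentially small. We have not sought the weakest restriction.

**1.6. Alternative models and related literature.** For Gaussian noise, Donoho and Low (1992) and Donoho (1994) give a general theory in which linear estimators and two-point lower bounds determine pointwise rates. Johnstone and Raimondo (2004) treat periodic motion blur. Zeros of the transfer function in density deconvolution are studied by Hall and Meister (2007), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). Inversion by a damped sum of translates, as in (2.9), is familiar from that literature.

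Parametric theory for densities with singularities is due to Ibragimov and Has'minskii (1981). For direct regression with such errors, see Hall and Van Keilegom (2009), Meister and Reiß (2013) and Jirak, Meister and Reiß (2014). The squared-error rate there is $n^{-2\beta/(p\beta+1)}$ for Hölder smoothness $\beta$. Our rates in case (i) with $d=1$, and in case (ii) with $a<a_p$, are the analogues for estimating a derivative. The main new content is case (ii) with $p<2$ and $a\ge a_p$.

The closest work in method is Reiß and Selk (2017). They estimate a fixed integral functional of a directly observed Hölder function on $[0,1]$, with $\beta\le1$ and one-sided errors having $p=1$. They correct a pilot to remove its bias, and find a rate governed by the pilot's accuracy. The idea behind (1.1) comes from that work and from the sample splitting of Gayraud (1997). The unbiasedness of rounding is the classical dither identity [Schuchman (1964)]. Our pilot filter in case (i) is a hyperbolic cross of the kind used for sparse grids [Bungartz and Griebel (2004)].

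Lemma 3 is a van Trees inequality with a data-dependent direction, in the tradition of Bobrovsky, Mayer-Wolf and Zakai (1987) and Gill and Levit (1995). Takatsu and Kuchibhotla (2024) give other extensions to irregular models. Deforming a configuration only where hard constraints leave room is an idea used in statistical mechanics [Richthammer (2007)].

We do not treat unknown $F$, exact constants, or exact rates for noise with only one sharp endpoint.

## 2. Proofs

Throughout, $n$ is large. Constants $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $t$ or the pixel. The symbol $\delta$ denotes a small positive constant. Fix an integer $D>a+2\nu+2+2/p$, reading $\nu=0$ in case (ii). Write $\nabla u(j)=u(j+1)-u(j)$.

For an integer $W\ge1$, let $\beta_W$ be the $D$-fold convolution of the uniform distribution on $\{0,\dots,W-1\}$. It is supported in $[0,DW)$, and for $|\theta|\le\pi$,
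$$
0\le\beta_W\le W^{-1},\qquad|\hat\beta_W(\theta)|\lesssim(1+W|\theta|)^{-D},\qquad\max\nabla\beta_W\ge(DW)^{-2}.\tag{2.1}
$$
The last bound holds because $\beta_W$ rises from $0$ to at least $(DW)^{-1}$ in at most $DW$ steps.

Define $G_W$ by $\hat G_W=1-(1-\hat\beta_W)^D$. It is supported in $[0,D^2W)$, and
$$
|\hat G_W|\lesssim(1+W|\theta|)^{-D},\qquad|1-\hat G_W|\lesssim\min(1,W|\theta|)^D,\qquad|\nabla G_W|\lesssim W^{-2}.\tag{2.2}
$$
For $W=\lceil n/\lambda\rceil$ and $1\le\lambda\le n$, integrating the second bound against $|\tau|$ gives
$$
|G_W^{\otimes d}*t(0)-t(0)|\lesssim\lambda^{d-a},\qquad t\in\mathscr C.\tag{2.3}
$$

Finally, let $U(x)=\min\{1,(2-|x|)_+\}$. For $N\ge1$, the filter on $\mathbf Z$ with transform $U(N\theta)$ has $\ell^1$ norm at most $3$. This follows from $U(x)=2(1-|x|/2)_+-(1-|x|)_+$, since each triangle has nonnegative Fourier coefficients summing to $1$.

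Two lemmas prepare for the upper bounds.

**Lemma 1.** *If $F\in\mathscr F_p$ and $0<r\le\frac12$, there is a function $S_r$ such that, for all real $u$,*
$$
|ES_r(\varepsilon+u)-u|\le C(r^2+u^2),\qquad ES_r(\varepsilon+u)^2\le Cr^{-p}(r^2+u^2),
$$
*with $C$ independent of $r$. For $p=2$, the choice $S_r(x)=x$ works for every centred law with finite variance.*

**Proof.** The last assertion is immediate, so let $p<2$. Then $f(\pm(1-y))=c_\pm y^{p-1}\{1+O(y)\}$ for $0<y\le1$, with $c_\pm>0$.

Let $\phi$ be a smooth symmetric density on $[-1,1]$. Put $\Gamma=x_+*\phi$ and $Q=(x_+^{1-p}*\phi)/\mathrm B(p,2-p)$, where $\mathrm B$ is the beta function. Then $Q$ vanishes below $-1$, $0\le Q(x)\lesssim(1+|x|)^{1-p}$, and
$$
\int_0^\infty Q(x-y)y^{p-1}dy=\Gamma(x),\qquad \Gamma(x)-\Gamma(-x)=x,\qquad 0\le\Gamma(x)\le1+|x| .
$$
Define
$$
S_r(x)=r^{1-p}\Big\{c_+^{-1}Q\Big(\frac{x-1}r\Big)-c_-^{-1}Q\Big(\frac{-x-1}r\Big)\Big\}1_{\{|x|\le2\}} .
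$$

Suppose $|u|\le\frac12$. At $x=\varepsilon+u$, the first term vanishes unless $1-\varepsilon<r+|u|$. Its expectation is therefore $r\Gamma(u/r)\{1+O(r+|u|)\}$. The same holds for the second term with $-u$ in place of $u$. This proves the first inequality and shows that $E|S_r(\varepsilon+u)|\lesssim r+|u|$. Since also $|S_r(\varepsilon+u)|\lesssim r^{-p}(r+|u|)$, the second inequality follows.

Suppose $|u|>\frac12$. If $p\le1$, then $|S_r|\lesssim1$. If $p>1$, then $f$ is bounded, $\int|S_r|\lesssim1$ and $|S_r|\lesssim r^{-p}$. Both inequalities follow in each case. □

We use Lemma 1 as follows. Take three estimators of $b$, computed from three disjoint sets of pixels, each with mean squared error at most $\eta^2m(j)$ at pixel $j$. Let $\bar b(j)$ be their median, and put $u_j=\{b(j)-\bar b(j)\}/\eta$. At least two of the three normalised errors are as large as $u_j$ in absolute value. By independence, $Eu_j^4\le3m(j)^2$.

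On a fourth disjoint set $\Lambda$, define $Y$ by (1.1) with $S=S_r$, where $r$ may depend on $j$. Given the pilots, the variables $Y(j)-b(j)=\eta\{S_r(\varepsilon_j+u_j)-u_j\}$, $j\in\Lambda$, are independent. Lemma 1 and Minkowski's inequality give, for summable $\kappa$,
$$
E\Big\{\sum_\Lambda\kappa(Y-b)\Big\}^2\lesssim\eta^2\sum\kappa^2r^{-p}(r^2+m)+\eta^2\Big\{\sum|\kappa|(r^2+m)\Big\}^2.\tag{2.4}
$$

A *class modulo $4^i$* is the set of pixels whose first coordinate has a given residue modulo $4^i$. Let $i_0$ be the least integer with $(1+p/8)^{i_0}\ge(d/p)\log n$, and put $q=4^{i_0}$. Then $q\le(\log n)^C$.

**Lemma 2.** *Let $n^\delta\le N\le n^d$, and let $\mu$ be a real filter with $\sum\mu^2\lesssim N^{-1}$ and $\sum|\mu|\lesssim(\log n)^d$. Put $b_k(j)=b(j)e^{2\pi\mathrm ikj_1/q}$ and*
$$
e=\eta^{-1}\Big(|\mu*b-b|+\sum_{k=1}^{q-1}|\mu*b_k|\Big),
$$
*and suppose that $\|e\|_\infty\lesssim n^{-\delta}$. Then the data in any one class modulo $4$ yield an estimator of $b$ with mean squared error at most $\eta^2m(j)$. Here $m=CN^{-2/p}+m'$, $m'\ge0$, and $\|m'\|\le4\|e^2\|$ in both the $\ell^1$ and the $\ell^\infty$ norm.*

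**Proof.** If $\Lambda$ is a class modulo $4^i$ with $i\le i_0$, expanding its indicator in characters gives
$$
|4^i\mu*(1_\Lambda b)-b|\le\eta e.\tag{2.5}
$$
For a large constant $C_1\ge1$, put
$$
x_i=\min\big[N^{1/p-1/4},\ \exp\{C_1(1+p/8)^i\}\big],\qquad r_i=x_iN^{-1/p}.
$$
Then $r_i\le r_{i_0}=N^{-1/4}$ and $x_i\le x_{i+1}\le x_i^{1+p/8}$. Also, $\max_{1\le i\le i_0}16^ix_i^{-3p/4}$ is as small as we please once $C_1$ and then $n$ are large.

We show by downward induction that every class modulo $4^i$ yields an estimator with mean squared error at most $\eta^2(r_i^2+m_i')$, where $\|m_i'\|\le4\|e^2\|$ in both norms. The case $i=1$ is the lemma.

For $i=i_0$ use $q\mu*(1_\Lambda X)$. Its bias is bounded by (2.5), and its variance is $O(\eta^2q^2/N)\le\eta^2N^{-1/2}$.

For $i<i_0$, split the class into four classes modulo $4^{i+1}$. Three of them supply pilots. On the fourth, $\Lambda$, form $Y$ with $r=r_{i+1}$, and use $4^{i+1}\mu*(1_\Lambda Y)$. By (2.4) and (2.5), the mean squared error divided by $\eta^2$ is at most
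$$
C16^i\{r^{2-p}N^{-1}+(\log n)^{2d}r^4\}+m_i',
$$
where
$$
m_i'=2e^2+C16^i\{r^{-p}\mu^2*m_{i+1}'+(|\mu|*m_{i+1}')^2\}.
$$
We have $r^{2-p}N^{-1}=x_{i+1}^{2-p}N^{-2/p}\le x_i^{-3p/4}r_i^2$ and $r^4\le N^{-1/2}x_i^{p/4}r_i^2\le N^{-1/4}r_i^2$. So the first term is at most $r_i^2$.

Next, $r^{-p}N^{-1}\le x_i^{-3p/4}$ and $\|m_{i+1}'\|_\infty\lesssim n^{-2\delta}$. Young's inequality therefore gives $\|m_i'\|\le2\|e^2\|+\frac12\|m_{i+1}'\|$ in both norms. This completes the induction. □

In the final estimator, $Y$ is defined on each class modulo $4$ using the pilots that Lemma 2 supplies from the other three classes. Adding the four bounds shows that (2.4) holds with $\Lambda=\mathbf Z^d$. This remains true if $N$ and $\mu$ depend on the pixel being corrected.

In both applications $\hat\mu$ is supported in $|\theta_1|\le\pi/q$. The aliasing terms $\mu*b_k$ then involve $\hat b$ only at frequencies with $|\theta_1|\ge\pi/q$.

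**Proof of Theorem 1.** (i) Put $c_0=a/d+2\nu-1>2$ and
$$
\lambda=\xi^{-1/(2c_0d+2d/p)},\qquad W=\lceil n/\lambda\rceil,\qquad N=W^d,\qquad r=N^{-1/p}.
$$
Then $s_p(\xi)=\lambda^{2(d-a)}$ and $\eta r\asymp\lambda^{-c_0d}$. Since $\eta\gtrsim1$, we have $N\ge n^\delta$. Since $p\ge1$, we have $\lambda^{c_0d}\lesssim n^d$. Note also that $\chi\asymp\prod_l(1+n|\theta_l|)^{-2\nu}$.

To construct $\mu$, let $U_0(x)=U(nx)$ and $U_i(x)=U(2^{-i}nx)-U(2^{1-i}nx)$ for $i\ge1$. For $k\in\{0,1,\dots\}^d$ put
$$
U_k(\theta)=\prod_lU_{k_l}(\theta_l),\qquad |k|=\sum_l k_l,\qquad\langle k\rangle=d\max_l k_l-|k| .
$$
The $U_k$ form a nonnegative partition of unity, and
$$
\int|\hat b|U_k\lesssim2^{-a\max k_l-(2\nu-1)|k|}=2^{-c_0|k|-(a/d)\langle k\rangle}.
$$
Take $\hat\mu=\sum_{k\in\mathscr K}U_k$, where $\mathscr K=\{k:c_0|k|+\langle k\rangle\le c_0d\log_2\lambda\}$.

The quantity $\langle k\rangle$ is constant on lines parallel to $(1,\dots,1)$, and at most $(i+1)^d$ such lines have $\langle k\rangle=i$. Summing geometric series along each line, and using $a>d$, gives
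$$
\|\mu*b-b\|_\infty\lesssim\lambda^{-c_0d}\sum_i(i+1)^d2^{-(a/d-1)i}\lesssim\eta r,
$$
$$
\sum\mu^2\lesssim n^{-d}\sum_{k\in\mathscr K}2^{|k|}\lesssim n^{-d}\lambda^d\sum_i(i+1)^d2^{-i/c_0}\lesssim N^{-1}.
$$

For $k\in\mathscr K$ we have $(c_0+d-1)\max k_l\le c_0d\log_2\lambda$. Hence $\hat\mu$ is supported where every $|\theta_l|\lesssim n^{-1/(d+1)}$, and $\sum|\mu|\lesssim\#\mathscr K\lesssim(\log n)^d$. The aliasing terms sum to $O\{q(n/q)^{1-a-2\nu}\}=o(n^{-d})=o(\eta r)$. Thus $\|e\|_\infty\lesssim r$, and Lemma 2 gives $m\lesssim r^2$.

Define $\kappa$ by $\sum\kappa b=G_W^{\otimes d}*t(0)$. Since $1/\chi$ is a trigonometric polynomial of fixed degree, $\kappa$ is supported on $O(N)$ pixels. By (2.2), $|\kappa|\lesssim\lambda^{2\nu d}/N$. Now (2.3) and (2.4) bound the risk by a constant multiple of
$$
\lambda^{2(d-a)}+\eta^2\lambda^{4\nu d}(r^2+r^4)\lesssim\lambda^{2(d-a)} .
$$

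(ii) *Choice of parameters.* Put $\gamma=(2a+2)/(2a+1+2/p)$. Then $a\gamma-4$ has the sign of $a-a_p$.

Let $B^2=s_p(\xi)$ if $a\ne a_p$, and $B^2=s_p(\xi)/|\log\xi|^2$ if $a=a_p$. Let $\lambda_\ell=2^\ell$ for $0\le\ell\le L$, where $L$ is the least integer with $\lambda_L^{1-a}\le B$. Define
$$
B_\ell=B(\lambda_\ell/\lambda_L)^\sigma,\qquad B_\ell=B,\qquad B_\ell=B\lambda_\ell^{-\sigma}
$$
for $a<a_p$, $a=a_p$ and $a>a_p$, respectively. In the first and last cases, $\sigma$ is fixed with $0<\sigma\gamma<|4-a\gamma|$.

Put $K_\ell=\lceil\lambda_\ell^{1-a}/B_\ell\rceil\asymp\lambda_\ell^{1-a}/B_\ell$, and define $h_\ell$ and $V_\ell$ by
$$
h_\ell^{2a+1+2/p}=\xi K_\ell/\lambda_\ell,\qquad V_\ell=\lambda_\ell^4h_\ell^{2a+2}\asymp\lambda_\ell^{4-a\gamma}(\xi/B_\ell)^\gamma.\tag{2.6}
$$
If $a<a_p$, the $V_\ell$ grow geometrically and $V_L\asymp B^2$. If $a>a_p$, they decay geometrically and $V_0\asymp B^2$. If $a=a_p$, each is of order $|\log\xi|B^2$, and $L\asymp|\log\xi|$. In all cases,
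$$
\Big(\sum B_\ell\Big)^2+\sum V_\ell\lesssim s_p(\xi).\tag{2.7}
$$

We have $B\ge\xi^{(a-1)/(2a+2/p)}/|\log\xi|$ and $\xi\gtrsim n^{-2/p}$. Together with $K_\ell\ge1$, these give
$$
\max(\lambda_L,h_\ell^{-1})\lesssim n^{1/(pa+1)}(\log n)^C,\qquad h_\ell^a/\eta\lesssim n^{-\delta}.\tag{2.8}
$$
For the second bound, (2.7) gives $h_\ell^a\lesssim\xi^{\delta'}$ for some $\delta'\in(0,\frac12]$, and $\xi^{\delta'}/\eta\lesssim n^{-2\delta'/p}$.

*The filter.* Let $W_\ell=\lceil n/\lambda_\ell\rceil$, $\Delta_0=G_{W_0}$ and $\Delta_\ell=G_{W_\ell}-G_{W_{\ell-1}}$ for $\ell\ge1$. Put $t_\ell=\Delta_\ell*t$. Since $M\nabla b(j)=t(j+M)-t(j)$, telescoping gives, with $K=K_\ell$,
$$
t_\ell(0)-\sum_k\beta_K(k)t_\ell(kM)=-M\sum_{k\ge0}\Big\{\sum_{k'>k}\beta_K(k')\Big\}(\nabla\Delta_\ell*b)(kM).\tag{2.9}
$$
Write the right side as $\sum\kappa_\ell b$. By (2.2), $|\kappa_\ell|\lesssim\lambda_\ell^2/n$, and the support $\mathscr I_\ell$ of $\kappa_\ell$ has $O(nK_\ell/\lambda_\ell)$ pixels.

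Also by (2.2), $|\tau\hat\Delta_\ell|\lesssim n(\lambda_\ell+n|\theta|)^{-a}$. The integral of $|\hat\beta_K|$ over a period is $O(1/K)$. Splitting the frequency range into periods of $\hat\beta_K(M\theta)$, we obtain
$$
\Big|\sum_k\beta_K(k)t_\ell(kM)\Big|\lesssim K^{-1}\sum_{i\ge0}(\lambda_\ell+i)^{-a}\lesssim B_\ell .
$$
Take $\kappa=\sum_\ell\kappa_\ell$. With (2.3), this gives
$$
\Big|\sum\kappa b-t(0)\Big|\lesssim\sum B_\ell.\tag{2.10}
$$

*The corrected data.* For $j\in\bigcup\mathscr I_\ell$, let $\ell$ be the largest index with $j\in\mathscr I_\ell$. Then $|\kappa(j)|\lesssim\lambda_\ell^2/n$. At this pixel use
$$
N=N_\ell=nh_\ell,\qquad r=r_\ell=N_\ell^{-1/p},\qquad\hat\mu(\theta)=U(N_\ell\theta).
$$
We have $|\hat b|\lesssim n(1+n|\theta|)^{-a-1}$. Integration and Parseval's identity give
$$
\eta\|e\|_\infty\lesssim h_\ell^a+q(q/n)^a\lesssim h_\ell^a,\qquad
\eta^2\|e^2\|_1\lesssim nh_\ell^{2a+1}+q^2n(q/n)^{2a+1}\lesssim nh_\ell^{2a+1}.
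$$
By (2.8), Lemma 2 applies. Call the resulting error bound $m_\ell$. By (2.6),
$$
\eta^2\sum_{\mathscr I_\ell}(r_\ell^2+m_\ell)\lesssim\xi h_\ell^{-2/p}\,nK_\ell/\lambda_\ell+nh_\ell^{2a+1}\lesssim nh_\ell^{2a+1}.
$$
The first term of (2.4) is therefore at most a constant multiple of
$$
\sum_\ell(\lambda_\ell^2/n)^2N_\ell\, nh_\ell^{2a+1}=\sum_\ell V_\ell .
$$
The second is at most a constant multiple of $(\sum V_\ell^{1/2}h_\ell^a/\eta)^2$. This is $o(\sum V_\ell)$, by (2.8) and $L\lesssim\log n$. Together with (2.7) and (2.10), this proves the theorem. □

The lower bound for $a\ge a_p$ needs two more lemmas. In the first, $t_\vartheta$ is an image depending linearly on $\vartheta\in\mathbf R^Q$. We assume that $t_\vartheta\in\mathscr C$ when $\|\vartheta\|_\infty\le1$, and that every $Ht_\vartheta$ is supported in a fixed finite set $\mathscr J$. We write $\partial_j=\partial/\partial\varepsilon_j$.

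**Lemma 3.** *Let $F\in\mathscr F_p$ with $p<2$. Let $w:(-1,1)^{\mathscr J}\to\mathbf R^Q$ be smooth with compact support, and put $g(\varepsilon)=\eta^{-1}Ht_{w(\varepsilon)}$. Then*
$$
R_n\ge\frac{\{Et_{w(\varepsilon)}(0)\}^2}{\pi^2E\|w\|_2^2+E\sum_jg_j^2(-\log f)''(\varepsilon_j)+E\sum_{j,j'}\partial_jg_{j'}\,\partial_{j'}g_j}.
$$

**Proof.** Give $\vartheta$ the density $\Pi(\vartheta)=\prod_i\cos^2(\pi\vartheta_i/2)$ on $[-1,1]^Q$. Its score has mean zero and covariance $\pi^2$ times the identity. Observations outside $\mathscr J$ are independent of everything else, so we condition on them.

Let $P(\vartheta,x)$ be the joint density of $\vartheta$ and the data on $\mathscr J$, and put $\varepsilon=(x-Ht_\vartheta)/\eta$. For fixed $x$, the field $\vartheta\mapsto Pw(\varepsilon)$ is $C^1$ with compact support. The chain rule gives
$$
\operatorname{div}_\vartheta(Pw)=P\,(w\cdot\operatorname{grad}\log\Pi-\mathscr D),\qquad\mathscr D=\sum_j\{\partial_jg_j+g_j(\log f)'(\varepsilon_j)\}.
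$$
Integration by parts in $\vartheta$ shows that, for any estimator of finite risk,
$$
E\big[\{\tilde t(0)-t_\vartheta(0)\}(w\cdot\operatorname{grad}\log\Pi-\mathscr D)\big]=Et_w(0).
$$
Since $\vartheta$ and $\varepsilon$ are independent, the second factor has second moment $\pi^2E\|w\|_2^2+E\mathscr D^2$. Two integrations by parts in $\varepsilon$ give
$$
E\mathscr D^2=-E\sum_jg_j\partial_j\mathscr D=E\sum_jg_j^2(-\log f)''(\varepsilon_j)+E\sum_{j,j'}\partial_jg_{j'}\,\partial_{j'}g_j .
$$
The Cauchy–Schwarz inequality completes the proof. □

The next lemma places a prior inside the Fourier envelope. Independent pixel-domain coefficients would lose a logarithmic factor here.

**Lemma 4.** *For a rectangle of $P$ points in $\mathbf Z^2$, there is a linear map $T$ from $\mathbf R^{9P}$ to finitely supported arrays on $\mathbf Z^2$ with the following properties.*

*(a) If $\|u\|_\infty\le1$, then $\sup|\widehat{Tu}|\le3$.*

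*(b) Every array $z$ supported in the rectangle equals $Tu$ for some $u$ that depends linearly on $z$ and satisfies $\|u\|_2^2=9P\|z\|_2^2$.*

**Proof.** Let the sides be $P_1,P_2$. In coordinate $l$, take $P_l^{-1}$ times the convolution of the indicators of two intervals with $P_l$ and $2P_l$ points. Let $\Omega$ be the product of these two windows, positioned to equal $1$ on the rectangle. Each window is supported on fewer than $3P_l$ consecutive points.

Let $\theta_i$ run through the Fourier frequencies of $\mathbf Z_{3P_1}\times\mathbf Z_{3P_2}$, write $\operatorname{cas}=\cos+\sin$, and set
$$
(Tu)(k)=\Omega(k)(9P)^{-1}\sum_iu_i\operatorname{cas}(\theta_i\cdot k).
$$
Orthogonality gives (b), with $u_i=\sum_kz(k)\operatorname{cas}(\theta_i\cdot k)$.

For (a), the Cauchy–Schwarz inequality and the discrete Parseval identity, applied in each coordinate, give $(9P)^{-1}\sum_i|\hat\Omega(\theta+\theta_i)|\le2$ for every $\theta$. Hence $|\widehat{Tu}|\le2\sqrt2$. □

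**Proof of Theorem 2.** For $F\in\mathscr F_p$,
$$
\int\{f(x-u)^{1/2}-f(x)^{1/2}\}^2dx\lesssim|u|^p .
$$
For $p=2$ this is the usual Fisher information bound. For $p<2$, the points within $2|u|$ of an endpoint contribute $O(|u|^p)$, and elsewhere we use $\{(f^{1/2})'\}^2\lesssim(1-x^2)^{p-3}$.

Le Cam's two-point bound [Tsybakov (2009), Theorem 2.2], applied to $0$ and a small multiple of a translate of $t$, now shows that
$$
t\in\mathscr C(a,C)\ \text{ and }\ \sum|Ht/\eta|^p\lesssim1\quad\Longrightarrow\quad R_n\gtrsim\|t\|_\infty^2.\tag{2.11}
$$

(i) With $\lambda$, $W$, $r$ and $c_0$ as in the proof of Theorem 1(i), define $t$ by $Ht=\lambda^{-c_0d}(W\beta_W)^{\otimes d}$. Then $\sum|Ht/\eta|^p\lesssim W^dr^p=1$, and
$$
|\tau|\lesssim n^d\lambda^{-a}\prod_l(1+W|\theta_l|)^{2\nu-D}\lesssim n^d(1+n\|\theta\|)^{-a}.
$$
On $[1/W,2/W]^d$ we have $|\tau|\gtrsim n^d\lambda^{-a}$. By Parseval's identity, $\sum t^2\gtrsim W^d\lambda^{2(d-a)}$. Since $t$ is supported on $O(W^d)$ pixels, $\|t\|_\infty\gtrsim\lambda^{d-a}$, and (2.11) gives the result.

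(ii) We use repeatedly the identity
$$
H(M\nabla\Psi)=\Psi(\cdot+M)-\Psi.\tag{2.12}
$$

If $a<a_p$, take $\lambda=\xi^{-1/(2a+2/p)}$, $W=\lceil n/\lambda\rceil$ and $t=\lambda^{-a}MW\nabla\beta_W$. By (2.1), $t\in\mathscr C(a,C)$ and $\|t\|_\infty\gtrsim\lambda^{1-a}$. By (2.12), $\sum|Ht/\eta|^p\lesssim W\lambda^{-ap}\eta^{-p}\asymp1$. So (2.11) applies.

Assume from now on that $a\ge a_p$, and let $B$ be as in the proof of Theorem 1(ii). We build a slowly tapered periodic image and conceal its blur with fine-scale perturbations.

*Step 1: scales.* If $a>a_p$, use only the level $\lambda=1$. If $a=a_p$, let $\lambda$ run through the powers of a large fixed integer that lie in $[1,B^{-1/(2a-2)}]$. The number $J$ of levels satisfies $J^2B^2\asymp s_p(\xi)$.

At each level put $K=D^2\lceil\lambda^{1-a}/B\rceil$, and define $h$ and $V$ by (2.6). Then
$$
V=\lambda^4h^{2a+2}\asymp JB^2.\tag{2.13}
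$$
By the choice of the fixed integer, successive values of $K$ differ by a factor of at least $4$.

Choose powers of two $W\asymp n/\lambda$ and $N\asymp nh$, with $4DW\le M$. This is possible because the first bound in (2.8) applies here too. Since $(h\lambda)^{2a+2}\asymp J/K^2\lesssim JB\to0$, the integer $N$ divides $W$. We suppress the dependence of these quantities on $\lambda$.

We shall use the bound
$$
\sum_x x^{-a}(1+|y|/x)^{1-D}\lesssim(1+|y|)^{-a},\tag{2.14}
$$
valid when $x\ge1$ runs through a set with boundedly many points in each dyadic interval. The values of $\lambda$ form such a set. By (2.13), so do the values of $1/h$.

*Step 2: the main perturbation.* Let $j_0\in[-1,DW)$ maximise $\nabla\beta_W$. Put $\Phi=W\beta_W(\cdot+j_0)$ and
$$
t^\lambda=(B/\lambda)\,M\nabla\sum_kU(k/K)\,\Phi(\cdot-kM),\qquad t^*=\sum_\lambda t^\lambda .
$$
Only $k=0$ contributes at the origin, so (2.1) gives $t^\lambda(0)\gtrsim B$ and $t^*(0)\gtrsim JB$. The transform of $t^\lambda$ is $O\{n\lambda^{-a}(1+W|\theta|)^{1-D}\}$. By (2.14), $t^*\in\mathscr C(a,C)$.

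Put $\zeta=B/(\lambda K)$. Let $\sigma_k=1$ for $-2K\le k<-K$, $\sigma_k=-1$ for $K\le k<2K$, and $\sigma_k=0$ otherwise. By (2.12),
$$
Ht^\lambda=\zeta\sum_k\sigma_k\Phi(\cdot-kM).\tag{2.15}
$$
Different levels use disjoint sets of indices $k$, and so have disjoint supports.

If $p=2$, then $V=\lambda^3K\xi$, and
$$
\sum(Ht^*/\eta)^2\lesssim\sum_\lambda\zeta^2KW/\eta^2\asymp\sum_\lambda B^2/V\lesssim1 .
$$
In that case (2.11) completes the proof. For the remaining steps, $p<2$.

*Step 3: the prior.* Since $N$ divides $W$, we have $\beta_W=\sum_i\beta_{W/N}(i)\beta_N(\cdot-iN)$. Put $\psi_{k,i}=N\beta_N(\cdot+j_0-kM-iN)$. Then
$$
\Phi(\cdot-kM)=\sum_{0\le i<DW/N}c_i\psi_{k,i},\qquad0\le c_i\le1,\quad0\le\psi_{k,i}\le1 .
$$
The function $\psi_{k,i}$ is supported in the *cell* $I_{k,i}=kM+iN-j_0+[0,DN)$. For these $i$, the cell lies in $kM+(-M/4,M/2]$.

Apply Lemma 4 to the rectangle $|k|\le2K$, $0\le i<DW/N$, which has $P\asymp K/(\lambda h)$ points. For $\vartheta=(\vartheta_0,(u^\lambda)_\lambda)$ define
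$$
t_\vartheta=c_*\Big\{\vartheta_0t^*+\sum_\lambda h^aM\nabla\sum_{k,i}(Tu^\lambda)_{k,i}\psi_{k,i}\Big\}.
$$
The transform of the inner sum has modulus $N|\hat\beta_N(\theta)|\,|\widehat{Tu^\lambda}(M\theta,N\theta)|$. So if $\|\vartheta\|_\infty\le1$, the summand at level $\lambda$ has transform $O\{nh^a(1+N|\theta|)^{1-D}\}$. By (2.14), $t_\vartheta\in\mathscr C$ for a small fixed $c_*>0$. Let $\mathscr J$ be a finite set containing the supports of all the $Ht_\vartheta$ and all cells indexed by the rectangles.

*Step 4: the direction.* Divide each of the two ranges on which $\sigma_k\ne0$ into runs of $D^2$ consecutive indices. For each run and each $0\le i<DW/N$, the $D$ cells $I_{k,i}$ with $k$ in the run and $k\equiv i\pmod D$ form a *group*. All the cells in all the groups, at all levels, are pairwise disjoint. There are $O(P)$ groups at level $\lambda$.

For a cell $I$ in a group $\mathscr G$, put
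$$
Z_I=\sum_{j\in I}(1-\varepsilon_j^2)^{-2},\qquad Z_{\mathscr G}=\Big(\sum_{I\in\mathscr G}Z_I^{-1}\Big)^{-1},\qquad\alpha_I=Z_{\mathscr G}/Z_I .
$$
The weights $\alpha_I$ sum to $1$ over each group. They favour cells in which the noise stays away from $\pm1$. Write $\alpha_{k,i}=\alpha_I$ if $I=I_{k,i}$ belongs to a group, and $\alpha_{k,i}=0$ otherwise. Define
$$
z_{k,i}=c_i\sum_{k'<k}\sigma_{k'}(D^2\alpha_{k',i}-1).
$$
Each complete run contributes zero. Hence $|z_{k,i}|\le D^2$, and $z_{k,i}=0$ both for $|k|\le K$ and for $|k|\ge2K$.

By Lemma 4(b), choose $u^\lambda(\varepsilon)$ with $Tu^\lambda=\zeta h^{-a}z$, and put $w=(1,(u^\lambda)_\lambda)$. Since $z$ vanishes for $|k|\le K$,
$$
t_w(0)=c_*t^*(0)\gtrsim JB.\tag{2.16}
$$
Also $\|u^\lambda\|_2^2\lesssim\zeta^2h^{-2a}P^2\asymp B^2/V$. By (2.13),
$$
\|w\|_2^2\lesssim1.\tag{2.17}
$$

By (2.12), the new term at level $\lambda$ adds $\zeta\sum(z_{k+1,i}-z_{k,i})\psi_{k,i}$ to the blurred image (2.15). Therefore
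$$
g=\eta^{-1}Ht_w=c_*D^2\sum_\lambda(\zeta/\eta)\sum_{k,i}\sigma_kc_i\alpha_{k,i}\psi_{k,i}.\tag{2.18}
$$
Thus $g$ vanishes outside the groups. On a cell $I$ of a group, $g_j$ is $\alpha_I$ times a nonrandom coefficient of size $O(\zeta/\eta)$.

*Step 5: the information bound.* We have
$$
|(\log f)''(x)|\lesssim(1-x^2)^{-2},\qquad\sum_{j\in I}|\partial_jZ_I|\lesssim Z_I^{3/2},\qquad\alpha_I^2Z_I\le Z_{\mathscr G}.
$$
For $I,I'$ in the same group,
$$
\frac{\partial\log\alpha_I}{\partial\log Z_{I'}}=\alpha_{I'}-1_{\{I=I'\}}.\tag{2.19}
$$
It follows that $|\partial\alpha_I/\partial Z_{I'}|\le\alpha_{I'}/Z_{I'}$, and hence that $\sum_j|\partial_j\alpha_I|\lesssim Z_{\mathscr G}^{1/2}$. Moreover $\partial_jg_{j'}=0$ unless $j$ and $j'$ lie in cells of the same group. So (2.18) gives
$$
\sum_jg_j^2|(\log f)''(\varepsilon_j)|+\sum_{j,j'}|\partial_jg_{j'}\,\partial_{j'}g_j|\lesssim\sum_{\mathscr G}(\zeta/\eta)^2Z_{\mathscr G}.\tag{2.20}
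$$

The probability that $(1-\varepsilon_j^2)^{-2}$ exceeds $y$ is $O(y^{-p/2})$. Truncating the summands of $Z_I$ at $y$ and applying Markov's inequality, with $p<2$, gives $\Pr(Z_I>y)\lesssim Ny^{-p/2}$. The $D$ cells of a group are independent and $Dp>2$, so
$$
EZ_{\mathscr G}\le E\min_{I\in\mathscr G}Z_I\lesssim\int_0^\infty\min(1,Ny^{-p/2})^Ddy\lesssim N^{2/p}.
$$
By (2.6) and (2.13), the expectation of (2.20) is at most a constant multiple of
$$
\sum_\lambda P(\zeta/\eta)^2N^{2/p}\asymp\sum_\lambda\frac{B^2h^{2/p-1}}{\lambda^3K\xi}=\sum_\lambda\frac{B^2}V\lesssim1.\tag{2.21}
$$

*Step 6: truncation.* The field $w$ does not have compact support. Put $Z=\sum_{j\in\mathscr J}(1-\varepsilon_j^2)^{-2}$ and $\phi_y=\phi(Z/y)$, where $\phi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes beyond $2$. Apply Lemma 3 to $\phi_yw$, and let $y\to\infty$ with $n$ fixed.

Apart from factors $\phi_y^2$, the only new terms in the denominator are the expectations of
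$$
\Big(\sum_jg_j\partial_j\phi_y\Big)^2+2\phi_y\sum_j\partial_j\phi_y\sum_{j'}g_{j'}\partial_{j'}g_j.\tag{2.22}
$$
With constants that may now depend on $n$, we have
$$
\sum_{j\in I}|\partial_j\phi_y|\lesssim Z_I^{1/2}1_{\{Z\ge y\}},\qquad\Big|\sum_{j'}g_{j'}\partial_{j'}\alpha_I\Big|\lesssim\alpha_IZ_{\mathscr G}^{1/2}.
$$
The second bound follows from (2.19). Hence (2.22) is bounded in absolute value by $C_n1_{\{Z\ge y\}}\sum_{\mathscr G}Z_{\mathscr G}$, whose expectation tends to zero by dominated convergence.

Lemma 3, with (2.16), (2.17) and (2.21), now gives $R_n\gtrsim J^2B^2\asymp s_p(\xi)$. □

**Proof of Theorem 3.** Write $\xi=\xi_2$ and $s=s_2(\xi)$. The risk of a linear estimator depends on $F$ only through its variance. Theorem 2 for Gaussian noise therefore gives $R_n^{\rm lin}\gtrsim s$. For $p=2$, the estimator in Theorem 1 has $Y=X$, and its analysis uses only the first two moments of $F$. Hence $R_n^{\rm lin}\asymp s$. If $F\in\mathscr F_2$, Theorem 2 also gives $R_n\asymp s$.

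Suppose that $F\notin\mathscr F_2$. By Huber [(1981), Chapter 4, Theorem 4.2], a law has finite Fisher information if and only if $\{E\psi'(\varepsilon)\}^2/E\psi(\varepsilon)^2$ is bounded over compactly supported $C^1$ functions $\psi$ with $E\psi(\varepsilon)^2>0$.

Fix $\iota,\omega\in(0,1)$. After mollifying and rescaling, we obtain a smooth compactly supported $\psi$ with $E\psi'(\varepsilon)=1$ and $E\psi(\varepsilon)^2\le\iota/2$. For $S=\psi-E\psi(\varepsilon)$, Taylor's theorem gives
$$
|ES(\varepsilon+u)-u|\le C_\iota u^2,\qquad ES(\varepsilon+u)^2\le\iota+C_\iota u^2.\tag{2.23}
$$

Use the construction of Theorem 1 for $p=2$, with all tuning parameters computed from $\omega\xi$ in place of $\xi$. In the final correction (1.1), use this $S$. Then $\{\sum\kappa b-t(0)\}^2\le Cs_2(\omega\xi)$, with $C$ independent of $\omega$.

With constants depending on $\omega$, that proof shows that the first term of (2.4) is $O(s)$, that the second is $o(s)$, and that $r\to0$ uniformly over pixels. Consequently, uniformly on $\mathscr C$,
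$$
\eta^2\sum\kappa^2\le C_\omega s,\qquad\eta^2\sum\kappa^2m=o(s),\qquad\eta^2\Big(\sum|\kappa|m\Big)^2=o(s).
$$
Repeating the derivation of (2.4), with (2.23) in place of Lemma 1, gives
$$
\limsup_{n\to\infty}R_n/s\le C\omega^\delta+C_\omega\iota .
$$
Let $\iota\to0$ and then $\omega\to0$. □
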